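# Exact Facet Conditions for the Geodesic Classification Problem and a Complete Description on Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geodesic classification problem asks which colored vertices of a graph should be disregarded so that the two color classes become separable in the geodesic convexity. Araújo, Campêlo, Corrêa, and Labbé gave a sufficient condition for an $\mathcal N$-set inequality to define a facet of the associated polytope. We replace it with a necessary and sufficient condition, valid for every connected graph. We show that deciding this condition is $\Theta_2^p$-complete in general and polynomial on distance-hereditary graphs. On block graphs, which include trees, we obtain a complete linear description of the polytope and a combinatorial characterization of all its facets. If, in addition, every vertex is colored, we list the facets explicitly and identify the $\mathcal N$-set inequalities among them. On complete binary trees, we exhibit a family of $\mathcal N$-set facets of which the earlier condition certifies an exponentially small fraction.

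**Keywords:** classification. geodesic convexity. polyhedral combinatorics. block graphs.

## 1 Introduction

In supervised classification, a few objects carry known labels, and the labels of the others have to be inferred. When the objects are the vertices of a similarity graph, one may assume that each class spreads along shortest paths. Noisy labels can contradict this assumption, so some samples have to be declared outliers. Choosing them is the *2-class geodesic classification problem* (2-GC), introduced in [1].

In [2], Araújo, Campêlo, Corrêa, and Labbé model 2-GC as a set covering problem and investigate its polytope $P_1$. Their main theorem concerns the *$\mathcal N$-set inequalities*, which come from work on Euclidean classification [5, 8]. It states that such an inequality defines a facet if certain *safe graphs* are connected and the samples outside its support satisfy an extension condition. Similar connectivity conditions were given by Chvátal [6] for stable sets and by Sassano [17] for set covering, and Chvátal's condition is known not to be necessary [4]. For 2-GC, a necessary and sufficient condition is proved in [2] only for the inequalities of minimal inseparable sets. We are not aware of a later characterization, or of a complete description of $P_1$ even on trees.

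The closest results on trees concern connected subgraphs. Korte, Lovász, and Schrader [14] describe the polytope of subtrees of a tree by *indegree inequalities*. For several disjoint connected sets, Moura, Yaman, and Leus [15] show that on trees these inequalities give all nontrivial single-class facets, and they also construct families involving several classes. These results do not determine $P_1$, whose variables record outliers only and whose two convex hulls may overlap at outliers.

In this work, we strengthen the main theorem of [2] in three ways.

1. For every connected graph, we determine the dimension of the face defined by any $\mathcal N$-set inequality. This gives an exact facet condition (Theorem 4). The argument is elementary and replaces connectivity with a rank condition.

2. We prove that recognizing facet-defining $\mathcal N$-set inequalities is $\Theta_2^p$-complete, even on graphs of diameter two (Theorem 6). The problem is polynomial on distance-hereditary graphs (Proposition 7).

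3. For block graphs, we go beyond $\mathcal N$-set inequalities. We describe $P_1$ completely (Theorem 11) and characterize all its nontrivial facets by the components of an auxiliary graph, which takes over the role of the safe graph (Theorem 14). Without neutral vertices, these facets correspond to certain orientations of a tree (Corollary 16).

Section 2 recalls the problem and the theorem of [2]. Section 3 treats arbitrary graphs, and Section 4 treats block graphs. Section 5 closes with open questions. Statement numbers quoted from [2] refer to its July 2022 preprint.

## 2 Geodesic Classification Problem

### 2.1 Linear Separability

Let $G=(V,E)$ be a connected graph. A vertex set is *convex* if it contains every shortest path between two of its vertices, and $H[A]$ is the smallest convex set containing $A$. The set $V$ is partitioned into nonempty sets $V_B$ and $V_R$ of *blue* and *red* vertices and a set $V_N$ of *neutral* vertices. The elements of $V_{BR}=V_B\cup V_R$ are the *samples*, and $n=|V_{BR}|$. For $K\in\{B,R\}$, the other color is $\bar K$. We write $w(A)=\sum_{i\in A}w_i$ and use $\ominus$ for symmetric difference.

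**Definition 1** (Linear separability [1])**.** *A set $A\subseteq V_{BR}$, with $A_K=A\cap V_K$, is* separable *if*
$$H[A_B]\cap A_R=H[A_R]\cap A_B=H[A_B]\cap H[A_R]\cap V_N=\emptyset .$$

Subsets of separable sets are separable, and separability can be tested in polynomial time. We call $O\subseteq V_{BR}$ an *outlier set* if $V_{BR}\setminus O$ is separable. The polytope $P_1$ is the convex hull of the incidence vectors $y$ of the outlier sets. An outlier set is *tight* for an inequality if its incidence vector satisfies it with equality.

**Proposition 2** ([2, Propositions 4–6]; see also [3])**.** *$P_1$ is full-dimensional, and the bounds $0\le y_i\le1$ define facets. Every other facet, called* nontrivial, *is defined by an inequality $c^\top y\ge\beta$ with $c\ge0$ and $\beta>0$.*

### 2.2 $\mathcal N$-Set Inequalities

Let $W\subseteq V_{BR}$ be inseparable. An *$\mathcal N$-set* for $W$ is a minimal $N\subseteq W$ such that $W\setminus N$ is separable. As in [2], we discard from $W$ the vertices that lie in no $\mathcal N$-set, which does not change the $\mathcal N$-sets. For $i\in W$, let $\nu_i$ be the smallest size of an $\mathcal N$-set containing $i$. The *$\mathcal N$-set inequality* of $W$ is
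$$\sum_{i\in W}\frac{y_i}{\nu_i}\ge1. \tag{1}$$

The sets $W_k=\{i\in W:\nu_i=k\}$ are the *levels*. An $\mathcal N$-set $N$ is *perfect* if $N\subseteq W_{|N|}$. The *safe graph* $G^k$ has vertex set $W_k$, and $ij$ is an edge if $\{i,j\}$ is the symmetric difference of two perfect $\mathcal N$-sets. We call a sample $i\notin W$ *free* if $(W\setminus N)\cup\{i\}$ is separable for some perfect $\mathcal N$-set $N$.

**Theorem 3** ([2, Theorem 9])**.** *Inequality (1) defines a facet of $P_1$ whenever*

*(F1) for every nonempty level $W_k$ with $k>1$, the graph $G^k$ is connected and has at least two vertices, and*

*(F2) every sample outside $W$ is free.*

## 3 $\mathcal N$-Set Inequalities on Arbitrary Graphs

### 3.1 Necessary and Sufficient Facet Conditions

For each nonempty level $W_k$, let $\kappa_k$ be the number of components of $G^k$. Let $M_k$ be the matrix with one row for each perfect $\mathcal N$-set $N$ of size $k$, one column for each component $Q$ of $G^k$, and entries $|N\cap Q|$. A matrix without rows has rank zero.

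**Theorem 4.** *Let $F$ be the face of $P_1$ defined by (1), and let $q$ be the number of samples outside $W$ that are not free. Then*
$$\dim F=n-1-q-\sum_k(\kappa_k-\operatorname{rank}M_k).$$
*In particular, (1) defines a facet if and only if (F2) holds and*

*(R) $\operatorname{rank}M_k=\kappa_k$ for every nonempty level $W_k$.*

*Proof.* If $O$ is an outlier set, then $O\cap W$ contains an $\mathcal N$-set $N$, and
$$\sum_{i\in O\cap W}\frac1{\nu_i}\ \ge\ \sum_{i\in N}\frac1{\nu_i}\ \ge\ 1 .$$
Hence $O$ is tight exactly when $O\cap W$ is a perfect $\mathcal N$-set. Every perfect $N$ arises in this way, from $O=N\cup(V_{BR}\setminus W)$. A smallest $\mathcal N$-set is perfect, so $F\ne\emptyset$.

The equations $\mu^\top y=\mu_0$ valid on $F$ form a vector space of dimension $n-\dim F$. If $i\notin W$ is free, two points of $F$ differ only in coordinate $i$, so $\mu_i=0$. If $i\notin W$ is not free, then $y_i=1$ on $F$. By subtracting uniquely determined multiples of these $q$ equations and of (1) at equality, we reduce any valid equation to one with $\mu_0=0$ and support in $W$. The reduced equations are the solutions $\mu\in\mathbb R^W$ of
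$$\mu(N)=0\quad\text{for every perfect $\mathcal N$-set }N. \tag{2}$$

Each solution of (2) is constant on the components of the safe graphs. In terms of these constants, (2) splits into one homogeneous system per level, with matrix $M_k$. Thus $n-\dim F=q+1+\sum_k(\kappa_k-\operatorname{rank}M_k)$. □

The proof shows that (R) holds exactly when (2) has only the zero solution. It uses nothing about separability except closure under subsets, so the dimension formula also holds in the Euclidean setting of [8].

Theorem 3 is the case in which each $M_k$ is a single nonzero column. More generally, (R) holds if every component of every safe graph contains a perfect $\mathcal N$-set. For example, take a star with a neutral center, three blue leaves, and three red leaves. The $\mathcal N$-sets for $W=V_{BR}$ are the monochromatic pairs, and the safe graph consists of two disjoint triangles. Thus $y(V_{BR})\ge2$ defines a facet although (F1) fails.

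### 3.2 Complexity of Recognition

The *recognition problem* takes a colored graph and an inseparable set $W$, and asks whether (1) defines a facet. Facet recognition for explicitly given inequalities is classically associated with the class $D^p$ [16]. Here the coefficients are implicit, and the relevant class is $\Theta_2^p$: polynomial time with $O(\log s)$ queries to an NP oracle on inputs of size $s$.

Let $\omega$ denote the clique number. Deciding whether two given graphs have the same clique number is $\Theta_2^p$-complete (Wagner [18]; see [10] for details). We also use the embedding of a graph into a circulant by means of Sidon sets. This idea is due to Codenotti, Gerace, and Vigna [7] (see also [11]), and we prove the version we need.

**Lemma 5.** *Given a graph $\Gamma$ on $m\ge1$ vertices, one can construct in polynomial time a circulant graph $\Gamma^*$ of prime order $p>m$ with $\omega(\Gamma^*)=\omega(\Gamma)$. The incidence vectors of the maximum cliques of $\Gamma^*$ span $\mathbb R^p$.*

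*Proof.* Let $V(\Gamma)=\{1,\dots,m\}$, $b=3m^3+1$, and $a_v=v+v^2b+v^3b^2$. Find a prime $p$ with $b^3<p<2b^3$ by trial division. The base-$b$ digits of $a_u+a_v+a_w$ are the first three power sums of $u,v,w$. Hence this sum, even modulo $p$, determines the multiset $\{u,v,w\}$. Join two elements of $\mathbb Z_p$ if their difference is $a_u-a_v$ for an edge $uv$ of $\Gamma$. The map $v\mapsto a_v$ shows that $\omega(\Gamma^*)\ge\omega(\Gamma)$.

Conversely, translate a clique of $\Gamma^*$ so that it contains $0$. Represent each nonzero element as $a_u-a_v$ by an ordered edge $(u,v)$. For two such pairs $(u,v)$ and $(u',v')$, adjacency gives an edge $st$ with
$$\{u,v',t\}=\{v,u',s\}$$
as multisets. If $u\ne u'$ and $v\ne v'$, then $u=s=v'$. In that case $s$ occurs at least twice on the left and only once on the right, which is impossible. So the pairs agree in one coordinate, and the same identity shows that their other coordinates are adjacent in $\Gamma$.

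Distinct pairs that pairwise agree in a coordinate all agree in the same coordinate. The common vertex and the remaining coordinates therefore form a clique of $\Gamma$ of the required size.

Finally, let $Z$ be a maximum clique of $\Gamma^*$. Its $p$ translates form a circulant matrix with eigenvalues $\sum_{j\in Z}\zeta^j$, where $\zeta^p=1$. None is zero, because $0<|Z|<p$ and the minimal polynomial of each $\zeta\ne1$ is $1+x+\dots+x^{p-1}$. □

**Theorem 6.** *The recognition problem is $\Theta_2^p$-complete. This holds even if $V_N=\emptyset$, $W=V$, and $V_R$ consists of one vertex adjacent to all others.*

*Proof.* We begin with membership. For $1\le k\le n$, the statement $\nu_i\le k$ has an $\mathcal N$-set as a polynomially checkable witness. Binary search with $O(\log n)$ NP queries finds the number of pairs $(i,k)$ for which it is true. One more query guesses that many pairs with their witnesses, which determines (1), together with $n$ tight outlier sets whose incidence vectors are affinely independent.

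For hardness, take two graphs $\Gamma_1,\Gamma_2$. Let $G$ be the disjoint union of $\Gamma_1^*$ and $\Gamma_2^*$, colored blue, together with a red vertex $r$ adjacent to all other vertices. Set $W=V$, so that (F2) is vacuous.

The hull of a blue set avoids $r$ exactly when that set is a clique. Thus the $\mathcal N$-sets are $\{r\}$ and the sets $V_B\setminus Z$, where $Z$ is a maximal clique of $G-r$. Let $\omega=\omega(G-r)$. Every blue vertex is missed by some translate of a maximum clique, so $\nu_i=|V_B|-\omega$ for all $i\in V_B$. System (2) becomes
$$\mu_r=0,\qquad \mu(Z)=\mu(V_B)\quad\text{for all cliques $Z$ of $G-r$ of size }\omega .$$

If $\omega(\Gamma_1)\ne\omega(\Gamma_2)$, one of the two circulants contains no such clique. Assigning $1$ and $-1$ to two of its vertices, and $0$ elsewhere, gives a nonzero solution.

If $\omega(\Gamma_1)=\omega(\Gamma_2)$, the spanning property in Lemma 5 forces $\mu_i=\mu(V_B)/\omega$ for every blue vertex. Summing and using $|V_B|>\omega$ gives $\mu(V_B)=0$, so $\mu=0$.

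By Theorem 4, (1) defines a facet if and only if $\omega(\Gamma_1)=\omega(\Gamma_2)$. □

Consequently, unless NP = coNP, no exact condition for general graphs can provide polynomially checkable certificates, either for facets or for non-facets. The situation is better in *distance-hereditary* graphs, in which every induced path is a shortest path.

**Proposition 7.** *The recognition problem can be solved in polynomial time on distance-hereditary graphs.*

*Proof.* These graphs have clique-width at most 3, and a corresponding expression can be found in polynomial time [12]. Given such an expression, one can optimize in polynomial time any integer linear function over the vertex sets satisfying a fixed monadic second-order formula, with vertex labels and without edge quantifiers [9].

The vertex sets of induced $u$–$v$ paths are the minimal connected sets containing $u$ and $v$. Hence convex sets, hulls, outlier sets, and $\mathcal N$-sets are all definable by such formulas. We can therefore compute each $\nu_i$ and optimize over $P_1$. By adding a large multiple of the left-hand side of (1) to the objective, we can also optimize over the face $F$.

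Starting from a vertex of $F$, compute equations for the affine hull of the vertices found so far, and minimize and maximize their left-hand sides over $F$. This either finds a new affinely independent vertex or proves that the hull contains $F$. At most $n$ rounds determine $\dim F$. □

## 4 The Polytope on Block Graphs

Throughout this section, $G$ is a *block graph*: a connected graph whose blocks are complete. Neutral vertices are allowed unless stated otherwise.

### 4.1 Balanced Inequalities

Replace the edges of each block with at least three vertices by a star centered at a new *auxiliary* vertex. The result is a tree $\mathcal T$ with vertex set $X\supseteq V$. A *subtree* is a connected or empty subset of $X$. A *branch* is the vertex set of one of the two components left by deleting an edge. The *branches off* a nonempty subtree $C$ are the components of $\mathcal T-C$.

**Proposition 8.** *A set $O\subseteq V_{BR}$ is an outlier set if and only if there are subtrees $X_B,X_R$ such that*
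$$X_B\cup X_R=X,\qquad X_B\cap X_R\cap V_N=\emptyset,\qquad V_K\setminus O\subseteq X_K\setminus X_{\bar K}\quad(K\in\{B,R\}).$$

We call $(X_B,X_R)$ a *cover* for $O$.

*Proof.* The unique shortest path between two vertices of $G$ is their path in $\mathcal T$ with the auxiliary vertices skipped. So $H[A]$ is the intersection of $V$ with the smallest subtree containing $A$. This proves sufficiency.

For necessity, the smallest subtrees containing $V_B\setminus O$ and $V_R\setminus O$ satisfy the last two requirements. If both are empty, take $X_B=X$. Otherwise, repeatedly add an uncovered vertex to one subtree adjacent to it. This never enlarges the intersection. □

**Definition 9.** *A pair $g=(g_B,g_R)$ of vectors in $\mathbb R^X$ is* balanced *if, for both colors $K$:*

*(B1) $g_K(U)\ge0$ for every branch $U$;*

*(B2) $g_K\ge0$ on $V_K$, $g_K\le0$ on $V_{\bar K}\cup V_N$, and $g_K=0$ on auxiliary vertices;*

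*(B3) $g_B=g_R$ on $V_N$.*

*Its* balanced inequality *is $c^\top y\ge\beta$, where*
$$c_i=g_K(i)-g_{\bar K}(i)\quad(i\in V_K),\qquad \beta=-g_B(V_R)-g_R(V_B)-g_B(V_N). \tag{3}$$
*We write $\pi(g)=(c,\beta)$ and call $g$ a* certificate *of this inequality.*

Note that $c\ge0$ and $\beta\ge0$. Put $\lambda_K=g_K(X)$, which is nonnegative by (B1). Direct substitution gives
$$\lambda_K=c(V_K)-\beta, \tag{4}$$
so $\lambda_K$ depends only on the inequality. For every nonempty subtree $C$,
$$g_K(C)=\lambda_K-\sum_{U\text{ off }C}g_K(U)\le\lambda_K. \tag{5}$$
If $\lambda_K=0$, then all branches have weight zero, and (5) gives $g_K=0$.

**Proposition 10.** *Balanced inequalities are valid for $P_1$.*

*Proof.* For all $y\in\mathbb R^{V_{BR}}$ and $z_B,z_R\in\mathbb R^X$, comparing coefficients gives
$$\begin{aligned}c^\top y-\beta={}&\sum_K(\lambda_K-g_K^\top z_K)+\sum_{v\in V_N}|g_B(v)|\,(1-z_{B,v}-z_{R,v})\\&+\sum_K\sum_{i\in V_K}\Big[g_K(i)\,(y_i+z_{K,i}-1)+|g_{\bar K}(i)|\,(y_i-z_{\bar K,i})\Big].\end{aligned}\tag{6}$$
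Let $y,z_B,z_R$ be the incidence vectors of an outlier set and of a cover for it. Then every term on the right is nonnegative, by (5) and Proposition 8. □

For a tight outlier set and any of its covers, each term of (6) vanishes.

### 4.2 Complete Linear Description

Let $\mathcal C$ be the polyhedral cone of pairs $(c,\beta)$ such that $c\ge0$, $\beta\ge0$, and $c(O)\ge\beta$ for every outlier set $O$.

**Theorem 11.** *Let $G$ be a block graph. Every $(c,\beta)\in\mathcal C$ has a certificate, which can be chosen integral if $(c,\beta)$ is integral. Consequently, $P_1$ is described by $0\le y\le1$ and the balanced inequalities.*

*Proof.* Define $\lambda_K$ by (4). Both values are nonnegative because $V_B$ and $V_R$ are outlier sets. Let $\sigma\in\mathbb R^X$ equal $c$ on $V_B$, $-c$ on $V_R$, and $0$ elsewhere. Then $\sigma(X)=\lambda_B-\lambda_R$.

Assign to each vertex $v$ the interval
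$$[\ell_v,u_v]=\begin{cases}[0,c_v]&v\text{ blue},\\ [-c_v,0]&v\text{ red},\\ (-\infty,0]&v\text{ neutral},\\ \{0\}&v\text{ auxiliary}.\end{cases}$$
Assign to each branch $U$ the bounds
$$a_U=\max\{0,\sigma(U)\},\qquad b_U=\lambda_B-a_{X\setminus U}=\min\{\lambda_B,\lambda_R+\sigma(U)\}.$$
It suffices to find $f\in\mathbb R^X$ with
$$f(X)=\lambda_B,\qquad f(v)\in[\ell_v,u_v]\ \text{ for all }v,\qquad f(U)\in[a_U,b_U]\ \text{ for all branches }U. \tag{7}$$
Indeed, $(f,f-\sigma)$ is then balanced, its coefficient vector is $c$, and its right-hand side is $\beta$ by (4).

*Step 1: $a_U\le b_U$ for every branch $U$.* The set $(V_B\setminus U)\cup(V_R\cap U)$ has the cover $(U,X\setminus U)$. Its weight $c(V_B)-\sigma(U)$ is therefore at least $\beta$, that is, $\sigma(U)\le\lambda_B$. Applying this to $X\setminus U$ gives $\sigma(U)\ge-\lambda_R$. Together with $\lambda_B,\lambda_R\ge0$, this proves the claim.

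*Step 2: for every nonempty subtree $C$,*
$$\sum_{v\in C}\ell_v+\sum_{U\text{ off }C}a_U\ \le\ \lambda_B\ \le\ \sum_{v\in C}u_v+\sum_{U\text{ off }C}b_U. \tag{8}$$
The first inequality is trivial if $C$ contains a neutral vertex. Otherwise, let $O$ consist of the samples in $C$ and, in each branch off $C$, the samples of a color with smaller total weight in that branch. Adding to $C$ the branches in which color $K$ is retained gives a subtree $X_K$, and these two subtrees form a cover for $O$. Hence
$$\beta\le c(O)=c(V_B)+c(V_R\cap C)-\sum_{U\text{ off }C}a_U,$$
which is the first inequality.

All summands in the second inequality are nonnegative, so it holds if some $b_U$ equals $\lambda_B$. For $C=X$, it reduces to $\beta\ge0$. In the remaining case there is at least one branch off $C$, and the right-hand side is at least
$$\sigma(C)+\sum_{U\text{ off }C}(\lambda_R+\sigma(U))\ge\sigma(X)+\lambda_R=\lambda_B .$$

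*Step 3: construction of $f$.* This is a tree case of Hoffman's circulation theorem [13], which we prove directly. Root $\mathcal T$, let $U_v$ consist of $v$ and its descendants, and put $a_X=b_X=\lambda_B$. From the leaves upward, define the intervals
$$I_v=[\ell_v,u_v]+\sum_{w\text{ child of }v}J_w,\qquad J_v=I_v\cap[a_{U_v},b_{U_v}].$$

Suppose that $J_w\ne\emptyset$ for all proper descendants $w$ of $v$. The left endpoint of each such $J_w$ is either $a_{U_w}$ or the left endpoint of $I_w$. Expanding recursively, the left endpoint of $I_v$ equals
$$\sum_{x\in C}\ell_x+\sum_{U\text{ off }C,\ U\subset U_v}a_U$$
for some subtree $C$ with top vertex $v$. The only other branch off $C$ is $X\setminus U_v$, which is absent if $v$ is the root. By (8), this endpoint is at most $b_{U_v}$. In the same way, the right endpoint of $I_v$ is at least $a_{U_v}$. By Step 1, $J_v\ne\emptyset$.

Now put $t_v=\lambda_B$ at the root and proceed downward, writing $t_v=f(v)+\sum_w t_w$ with $f(v)\in[\ell_v,u_v]$ and $t_w\in J_w$ for the children $w$. Then $f(U_v)=t_v$. The bounds on the complementary branches follow from $a_{X\setminus U}=\lambda_B-b_U$, so (7) holds. If $(c,\beta)$ is integral, all finite endpoints are integers and all choices can be made integral.

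The description of $P_1$ now follows from Propositions 2 and 10. □

As a consequence, the compact formulation of [2] gives exactly $P_1$ on block graphs once its convexity constraints are replaced by the indegree inequalities of [14] on $\mathcal T$. We write these inequalities with minima.

**Corollary 12.** *If $G$ is a block graph, then $P_1$ is the projection onto $y$ of the set of $(y,z_B,z_R)$, with entries in $[0,1]$, that satisfy*
$$y_i\ge z_{\bar K,i},\quad y_i+z_{K,i}\ge1\quad(i\in V_K),\qquad z_{B,v}+z_{R,v}\le1\quad(v\in V_N),$$
$$\sum_{v\in X}z_{K,v}-\sum_{uv\in E(\mathcal T)}\min\{z_{K,u},z_{K,v}\}\le1 \tag{9}$$
*for both colors $K$.*

*Proof.* The set is convex, and its projection contains $P_1$ by Proposition 8. Conversely, the left-hand side of (9) is the integral over $\theta\in[0,1]$ of the number of components of $\{v:z_{K,v}>\theta\}$. Applying (5) to these components gives $g_K^\top z_K\le\lambda_K$ for every balanced pair. By (6), $y$ satisfies all balanced inequalities. □

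Introducing one variable for each minimum gives a linear program with $O(|V|)$ variables and constraints.

### 4.3 Facet-Defining Inequalities

In a general covering polytope, an extreme ray of $\mathcal C$ need not give a facet, because of the bounds $y\le1$. We first show that this does not happen here.

**Proposition 13.** *Let $G$ be a block graph and $(c,\beta)\in\mathcal C$ with $\beta>0$. Then $c^\top y\ge\beta$ defines a facet of $P_1$ if and only if $(c,\beta)$ spans an extreme ray of $\mathcal C$. In particular, (R) implies (F2) on block graphs.*

*Proof.* The pair spans an extreme ray exactly when its multiples are the only solutions of
$$c'(O)=\beta'\ \text{ for all tight }O,\qquad c'_i=0\ \text{ whenever }c_i=0. \tag{10}$$
This holds for a facet because $P_1$ is full-dimensional. For the converse, it suffices to show that each sample $i$ with $c_i=0$ is missed by some tight outlier set $O$. Then $O\cup\{i\}$ is also tight, so every equation valid on the face solves (10).

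Suppose that $i\in V_K$ has $c_i=0$ and belongs to every tight outlier set. Fix a certificate $g$. The outlier set $V_{\bar K}$ is not tight, so $\lambda_{\bar K}>0$. Also, $g_{\bar K}(i)=0$ by (3) and (B2). Hence some branch off $\{i\}$ has positive $g_{\bar K}$-weight.

Take a maximal path $i=v_0,v_1,\dots,v_t=j$ such that $g_{\bar K}(U_s)>0$ for all $s\ge1$, where $U_s$ is the side of the edge $v_{s-1}v_s$ containing $v_s$. Then $t\ge1$, and maximality and (B1) give $g_{\bar K}(j)=g_{\bar K}(U_t)>0$. Thus $j\in V_{\bar K}$ and $c_j>0$.

Let $O$ be tight, with cover $(X_B,X_R)$. We have $i\in X_{\bar K}$, since otherwise $O\setminus\{i\}$ would be a tight outlier set with the same cover. By (5) and (6), every branch off $X_{\bar K}$ has $g_{\bar K}$-weight zero. So $X_{\bar K}$ contains the whole path. The term $g_{\bar K}(j)(y_j+z_{\bar K,j}-1)$ of (6) vanishes, which gives $j\notin O$.

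Therefore the unit vector of $j$, with $\beta'=0$, solves (10). It is not a multiple of $(c,\beta)$, a contradiction.

For inequality (1), condition (R) says precisely that (10) has a one-dimensional solution space. The last assertion thus follows from Theorem 4. □

We now define the graph that replaces the safe graph. Fix a certificate $g$. For each color $K$, delete from $\mathcal T$ every edge that has a side $U$ with $g_K(U)=0$. The resulting components are the *$K$-pieces*.

The *link graph* $\mathcal L$ is the bipartite multigraph whose two sides are the $B$-pieces and the $R$-pieces. Each neutral vertex $v$ with $g_B(v)\ne0$ gives an edge between the two pieces containing it. A sample $i$ is *attached* to the $K$-piece containing it if $g_K(i)\ne0$. A sample can thus have zero, one, or two attachments.

A certificate is *generic* if each inequality of (B1)–(B2) that it satisfies with equality is satisfied with equality by all certificates of $(c,\beta)$. Any relative interior point of the polyhedron of certificates is generic. For rational $(c,\beta)$, one can therefore be found in polynomial time by linear programming.

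**Theorem 14.** *Let $G$ be a block graph, let $(c,\beta)\in\mathcal C$ with $\beta>0$, and let $\mathcal L$ be the link graph of a generic certificate. Then $c^\top y\ge\beta$ defines a facet of $P_1$ if and only if*

*(L1) no component of $\mathcal L$ has two distinct samples attached to it, and*

*(L2) either $\lambda_B\lambda_R=0$, or some component of $\mathcal L$ has an edge and no attached sample.*

*Proof.* Let $g$ be the generic certificate. Let $\Lambda$ be the vector space of pairs $g'$ that satisfy (B3) and for which each $g'_K$ vanishes on every vertex and every branch on which $g_K$ vanishes.

*Claim: $(c,\beta)$ spans an extreme ray of $\mathcal C$ if and only if $\pi(\Lambda)$ consists of its multiples.*

If $g'\in\Lambda$, then $g\pm\varepsilon g'$ are balanced for small $\varepsilon>0$. Their images lie in $\mathcal C$, which proves necessity. For sufficiency, write $(c,\beta)$ as a sum of two elements of $\mathcal C$, and choose certificates $g',g''$ for them by Theorem 11. Then $g'+g''$ is a certificate of $(c,\beta)$. By genericity, every inequality tight at $g$ is tight at $g'+g''$, and hence at both summands. So $g',g''\in\Lambda$, and the claim follows.

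Next we describe $\Lambda$. Its branch conditions are equivalent to the existence of scalars $t_B,t_R$ with
$$g'_K(Y)=t_K\,g_K(Y)\quad\text{for every $K$-piece }Y. \tag{11}$$
If $\lambda_K=0$, then $g_K=g'_K=0$ and $t_K$ is arbitrary. If $\lambda_K>0$, take $t_K=g'_K(X)/\lambda_K$. Each branch $U$ off a piece has $g_K(U)=0$ or $g_K(X\setminus U)=0$, so $g'_K(U)=t_Kg_K(U)$, and (11) follows. Conversely, (11) implies the branch conditions because a branch of weight zero is a union of pieces.

If $\pi(g')=(c',\beta')$, the substitution that gave (4) yields
$$c'(V_K)-\beta'=t_K\lambda_K. \tag{12}$$
Note also that $(\lambda_B,\lambda_R)\ne(0,0)$, because $\beta>0$.

System (11) has one equation per node of $\mathcal L$. Apart from $t_B$ and $t_R$, it has one unknown per edge and one per attachment. In a connected bipartite graph, real edge values with prescribed sums at the nodes exist exactly when the prescribed totals on the two sides agree. For a component $Q$ of $\mathcal L$, let $\gamma_K(Q)$ be the total $g_K$-weight of its $K$-pieces, and let $D_K(Q)$ be the set of samples attached to them. Given values of $t_B,t_R$ and of the attachments thus extend to an element of $\Lambda$ if and only if
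$$g'_B(D_B(Q))-g'_R(D_R(Q))=t_B\gamma_B(Q)-t_R\gamma_R(Q)\quad\text{for every component }Q. \tag{13}$$
We distinguish three cases.

*(L1) fails.* Put $t_B=t_R=0$. Choose attachments of two distinct samples in one component, give them values in $\{1,-1\}$ that satisfy (13), and give all other attachments value zero. Then $c'\ne0$, while both quantities in (12) vanish. Hence $(c',\beta')$ is not a multiple of $(c,\beta)$.

*(L2) fails.* Here $\lambda_B,\lambda_R>0$, and every component without attachments is a single piece of weight zero. So (13) is solvable with $t_B=1$ and $t_R=0$. By (12), the resulting $(c',\beta')$ is not a multiple of $(c,\beta)$.

*Both conditions hold.* Let $g'\in\Lambda$. We may assume that $t_B=t_R=t$. Indeed, if $\lambda_B\lambda_R=0$, one of the two scalars is arbitrary. Otherwise, the component $Q$ in (L2) has $\gamma_B(Q)=\gamma_R(Q)<0$, since both equal the total weight of the neutral vertices defining its edges. Then (13) forces $t_B=t_R$.

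By (L1), summing (13) over the components to which a sample $i$ is attached gives
$$g'_B(i)-g'_R(i)=t\sum_{Q:\ i\text{ attached to }Q}\big(\gamma_B(Q)-\gamma_R(Q)\big). \tag{14}$$
The same formula holds for $g$ with $t=1$. Thus $c'=tc$, and (12) gives $\beta'=t\beta$.

The theorem follows from the claim and Proposition 13. □

The criterion also reduces the description in Theorem 11 to a finite family with small integer data.

**Corollary 15.** *If $G$ is a block graph, every nontrivial facet of $P_1$ has an integral certificate for which either $\{\lambda_B,\lambda_R\}=\{0,1\}$, or*
$$1\le\lambda_B\le|V_R|-1\quad\text{and}\quad1\le\lambda_R\le|V_B|-1 .$$

*Proof.* Take a generic certificate. By (5), the weight of each $K$-piece is an integer multiple of $\lambda_K$. If one of $\lambda_B,\lambda_R$ is zero, scale the other to 1.

Otherwise, the component $Q$ in (L2) gives positive integers $\alpha_B,\alpha_R$ with $\alpha_B\lambda_B=-\gamma_B(Q)=-\gamma_R(Q)=\alpha_R\lambda_R$. By (B2) and (5),
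$$\alpha_K\lambda_K\le-g_K(X\setminus V_K)=g_K(V_K)-\lambda_K\le(|V_K|-1)\lambda_K .$$
Scale so that $\lambda_B=\alpha_R$ and $\lambda_R=\alpha_B$.

In both cases all pieces now have integer weights. So $c$ is integral by (14), and $\beta$ is integral by (4). Theorem 11 supplies an integral certificate. □

These bounds are attained. In a star with a neutral center, $s\ge2$ blue leaves, and $t\ge2$ red leaves, Theorem 4 gives the facet
$$(t-1)\,y(V_B)+(s-1)\,y(V_R)\ge(s-1)(t-1).$$
It has $\lambda_B=t-1$ and $\lambda_R=s-1$, and it has no smaller integral multiple when these numbers are coprime.

### 4.4 Orientation Inequalities and $\mathcal N$-Set Facets

Given an orientation of $\mathcal T$, let $d(v)$ be the indegree of $v$, and put $S=\{v:d(v)=0\}$ and $T=\{v:d(v)\ge2\}$. The orientation is *admissible* if $|S|\ge2$, $S\subseteq V_K$, and $T\subseteq V_{\bar K}$ for some color $K$. Its *orientation inequality* is
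$$\sum_{i\in S}y_i+\sum_{j\in T}(d(j)-1)\,y_j\ge|S|-1. \tag{15}$$
This is an indegree inequality of [14] expressed in the outlier variables. Counting edges gives $\sum_{j\in T}(d(j)-1)=|S|-1$.

**Corollary 16.** *If $G$ is a block graph, every orientation inequality defines a facet of $P_1$. If also $V_N=\emptyset$, these are all the nontrivial facets.*

*Proof.* Put $g_K=1-d$ and $g_{\bar K}=0$. The $g_K$-weight of a nonempty subtree is 1 minus the number of arcs entering it. So $g$ is balanced, and it is a certificate of (15) with $\lambda_K=1$ and $\lambda_{\bar K}=0$. By (4), every certificate has $g_{\bar K}=0$. Hence $g$ is the only certificate, and it is generic. All pieces are single vertices and $\mathcal L$ has no edges, so Theorem 14 applies.

If $V_N=\emptyset$, no link graph has an edge. By (L2) and Corollary 15, every nontrivial facet then has an integral certificate with $\lambda_K=1$ and $g_{\bar K}=0$ for some $K$. The two sides of each edge have weights 1 and 0. Orient the edge away from the side of weight 1. Then (5) gives $g_K=1-d$, and the orientation is admissible by (B2) and $\beta>0$. □

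**Corollary 17.** *On a block graph, (15) is a multiple of an $\mathcal N$-set inequality if and only if $|T|=1$ or $d(j)=2$ for all $j\in T$. If $V_N=\emptyset$, these are exactly the facet-defining $\mathcal N$-set inequalities.*

*Proof.* Let $W=S\cup T$, which is inseparable because (15) is valid. Since (15) defines a nontrivial facet, each $i\in W$ lies in a tight outlier set $O$. The coefficients on $W$ are positive, so $O\cap W$ is an $\mathcal N$-set.

If $d=2$ on $T$, validity shows that every $\mathcal N$-set has at least $|S|-1$ elements. Hence $\nu_i=|S|-1$ for all $i\in W$. If $T=\{j\}$, then $\{j\}$ is an $\mathcal N$-set and all other $\mathcal N$-sets lie in $S$. The same argument gives $\nu_j=1$ and $\nu_i=|S|-1$ on $S$. In both cases (15) is a multiple of (1).

Conversely, suppose that (15) is a multiple of (1). The outlier set $V_{\bar K}$ is tight, so $T$ is a perfect $\mathcal N$-set, and $d$ is constant on $T$. If this constant exceeds 2, then $T$ is an entire level and is the only perfect $\mathcal N$-set in that level. Condition (R) forces $|T|=1$. The last assertion follows from Corollary 16. □

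Our final result measures how much Theorem 3 can miss, even on trees.

**Proposition 18.** *Let $G$ be a complete binary tree with $m\ge4$ leaves, in which the leaves are blue and all other vertices are red. For a set $S$ of at least two leaves, let $T$ be the set of lowest common ancestors of pairs of distinct elements of $S$. Then*
$$y(S\cup T)\ge|S|-1$$
*is a facet-defining $\mathcal N$-set inequality. At most $15^{m/4}$ of these $2^m-m-1$ inequalities satisfy (F1).*

*Proof.* Orient an edge upward if there is an element of $S$ below it, and downward otherwise. The sources are the elements of $S$, the elements of $T$ have indegree 2, and all other vertices have indegree 1. Corollaries 16 and 17 give the first assertion, with a single level $W=S\cup T$.

Apply (6) to the certificate $(1-d,0)$. It shows that every perfect $\mathcal N$-set has the form $S\ominus(X_B\cap W)$, where $X_B$ is a subtree entered by no arc.

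Suppose that $S$ contains all four leaves below a vertex $j$ of height two. Then $j$ and its six descendants belong to $W$. If $j\in X_B$, all seven vertices lie in $X_B$. If $j\notin X_B$, at most three do, by connectivity. Two perfect $\mathcal N$-sets that differ at $j$ therefore differ in at least four vertices. So $j$ is isolated in the safe graph of level $|S|-1\ge3$, and (F1) fails.

The leaves form $m/4$ such groups of four, and only $15^{m/4}$ sets of leaves contain no entire group. □

## 5 Concluding Remarks

Conditions (R) and (F2) characterize the facet-defining $\mathcal N$-set inequalities on every connected graph, and Theorem 6 determines the complexity of testing them. On block graphs, (F2) follows from (R), the balanced inequalities and the bounds describe the whole polytope, and the link graph identifies its nontrivial facets.

Two questions remain open. The first is to describe $P_1$ on all distance-hereditary graphs, where we have only a recognition algorithm. The second is computational. If a block graph is an isometric subgraph of an arbitrary graph $G$, its hulls are contained in those of $G$, so its balanced inequalities remain valid for $G$. We have not tested whether they improve the branch-and-cut algorithms of [2].

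## References

[1] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. The geodesic classification problem on graphs. *Electronic Notes in Theoretical Computer Science*, 346:65–76, 2019.

[2] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. Integer programming models and polyhedral study for the geodesic classification problem on graphs. *European Journal of Operational Research*, 314(3):894–911, 2024. Preprint hal-03727579, July 2022.

[3] E. Balas and S. M. Ng. On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. *Mathematical Programming*, 43:57–69, 1989.

[4] E. Balas and E. Zemel. Critical cutsets of graphs and canonical facets of set-packing polytopes. *Mathematics of Operations Research*, 2:15–19, 1977.

[5] M. Blaum, R. C. Corrêa, J. Marenco, I. Koch, and M. Mydlarz. A set covering approach for the 2-class classification problem. Working paper, 2019, as cited in [2].

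[6] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

[7] B. Codenotti, I. Gerace, and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications*, 285:123–142, 1998.

[8] R. C. Corrêa, M. Blaum, J. Marenco, I. Koch, and M. Mydlarz. An integer programming approach for the 2-class single-group classification problem. *Electronic Notes in Theoretical Computer Science*, 346:321–331, 2019.

[9] B. Courcelle, J. A. Makowsky, and U. Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory of Computing Systems*, 33:125–150, 2000.

[10] F. Frei, E. Hemaspaandra, and J. Rothe. Complexity of stability. arXiv:1910.00305.

[11] C. Godsil and B. Rooney. Hardness of computing clique number and chromatic number for Cayley graphs. arXiv:1502.00965.

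[12] M. C. Golumbic and U. Rotics. On the clique-width of some perfect graph classes. *International Journal of Foundations of Computer Science*, 11:423–443, 2000.

[13] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 10:113–127, 1960.

[14] B. Korte, L. Lovász, and R. Schrader. *Greedoids*. Springer, 1991.

[15] P. F. S. Moura, H. Yaman, and R. Leus. On the connected (sub)partition polytope. arXiv:2401.01716.

[16] C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences*, 28:244–259, 1984.

[17] A. Sassano. On the facial structure of the set covering polytope. *Mathematical Programming*, 44:181–202, 1989.

[18] K. W. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science*, 51:53–80, 1987.
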